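# Minimax Sample Complexity for Reinforcement Learning under Arbitrary Recursive Risk Preferences with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately a policy can be learned from a generative model in a finite discounted Markov decision process (MDP), for every recursive risk preference that is law-invariant, monotone and cash-subadditive. We assume no convexity, homogeneity, or continuity in the law. With $N$ samples per state-action pair, the minimax error is the largest change in value caused by moving each row of a transition matrix by $N^{-1/2}$ in Hellinger distance. This holds for all problem sizes, sample sizes and discount factors, and plug-in Q-value iteration attains it. We also give lower bounds for adaptive sampling and for value learning. We then compute the rate for every optimized certainty equivalent at small error, closing the gap between the known upper and lower bounds, and for every distortion risk measure, including the non-convex probability weightings of prospect theory.

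## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected return by a criterion that responds to the variability of outcomes. In the *recursive* formulation, a risk functional $\rho$ replaces the expectation in the Bellman equation. Common choices are the entropic risk measure (ERM), conditional value-at-risk (CVaR), mean-variance, and more generally optimized certainty equivalents (OCEs). Models of human choice add functionals that are neither convex nor concave.

We study this problem in MDPs with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, given a generative model. Existing analyses treat one functional or one family at a time. Bahrami, Mortensen and Talebi (2026) found the exponential order of the sample complexity for ERM and left a polynomial gap in $H$. For general OCEs the gaps are larger (Mortensen and Talebi, 2026). Both papers analyze the plug-in method, which solves the empirical MDP. They lead to two questions. Which property of $\rho$ determines the cost of learning? And does the plug-in method always attain that cost?

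Our main contribution answers both. Let $\omega_S(\eta)$ be the largest change in the value of an $S$-state Markov reward process when each transition row moves by at most $\eta$ in Hellinger distance. For every $\rho$ in the class above, the minimax error of policy learning from $N$ samples per pair is
$$
\widetilde\Theta\big(\omega_S(N^{-1/2})\big),
$$
and the plug-in method attains it (Theorems 1 and 2, Corollary 1). Here and below, a tilde hides logarithmic factors. Theorem 3 gives the corresponding lower bound for value learning.

Neither direction follows from a direct perturbation argument. An empirical row can be at distance of order $\sqrt{S/N}$ from the true row, which is too far for the upper bound. Two models that differ by $N^{-1/2}$ in *every* row are easy to tell apart, so a two-point test does not give the lower bound.

Our second contribution is to compute the modulus for all OCEs (Theorem 4) and all distortions (Theorem 5). Table 1 lists some consequences.

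| Preference | Previous upper bound | Upper and lower bound here |
|---|---|---|
| OCE with utility $u$ | $H^4u(-H)^2/\varepsilon^2$ | $H^2\Gamma_u^2/\varepsilon^2$, with $\Gamma_u$ as in (3) |
| OCE with losses of power $\alpha>1$ | $H^{4+2\alpha}/\varepsilon^2$ | $H^{2+\alpha}/\varepsilon^2$ |
| Mean-variance OCE | $H^8/\varepsilon^2$ | $H^4/\varepsilon^2$ |
| Probability weighting, $\alpha\in(0,1)$ | none known to us | $H^{1/\alpha}(H/\varepsilon)^{\max\{2,1/\alpha\}}$ |
| ERM, $\beta\ne0$ | $H^2\min\{S,H^2\}\frac{\sinh^2(\beta H/2)}{\beta^2\varepsilon^2}$ | $H\frac{\sinh^2(\beta H/2)}{\beta^2\varepsilon^2}$ |
| CVaR, $\tau\le1/2$ | $H^4/(\tau^2\varepsilon^2)$ | $H^4/(\tau\varepsilon^2)$ |

*Table 1: Samples per state-action pair for policy learning, up to logarithmic factors. The lower bounds are for small $\varepsilon$, $H\ge8$ and $S\ge13H$. Section 5.2 gives the sources of the previous bounds.*

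## 2 Related Work

**Risk-neutral discounted RL.** Azar et al. (2013) obtained the rate $SAH^3/\varepsilon^2$ by a total-variance argument, which we adapt for OCEs. Agarwal et al. (2020) introduced the leave-one-out construction that we use, and Li et al. (2024) covered all accuracies. Zurek and Chen (2026) found the sharp logarithmic factor. Like them, we avoid concentration along the true value of the learned policy. All of these analyses use the linearity of expectation.

**Risk-sensitive RL.** The closest works are Mortensen and Talebi (2025) and Bahrami et al. (2026) on ERM, Deng et al. (2025) on CVaR, and Mortensen and Talebi (2026) on OCEs. Shi et al. (2023) study particular robust MDPs, which are dual to coherent risk models. Essakine and Vernade (2026) treat finite-horizon ERM, and Chávez and Li (2026) treat static risk measures. We know of no earlier minimax characterization for general non-convex recursive preferences.

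**Statistical tools.** Hellinger moduli for scalar functionals go back to Donoho and Liu (1991). Our concentration lemma uses the description of convex minorants due to Sparre Andersen (1954), which Groeneboom and Pyke (1983) applied to empirical distributions. The value-learning lower bound uses moment matching, as in Lepski et al. (1999), with a construction on perfect squares adapted from Špalek (2008).

## 3 Background

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the max-norm. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to constants. The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_2$. It does not increase under Markov kernels, and
$$
\mathrm{TV}\le h,\qquad h^2\le \mathrm{KL}\le\chi^2,\qquad h^2(p^{\otimes n},q^{\otimes n})\le nh^2(p,q).
$$

### 3.1 Risk Preferences

A *risk preference* is a real function $\rho$ of finitely supported laws on $\mathbb R$, written $\rho(X)$, such that
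$$
\rho(X)\le\rho(Y)\ \text{ if }X\le Y,\qquad \rho(x)=x\ \text{ for }x\in\mathbb R,\qquad \rho(X+x)\le\rho(X)+x\ \text{ for }x\ge0. \tag{1}
$$
We write $\rho_p(v)$ for $\rho(v(s))$ with $s\sim p$. By coupling, $\rho$ respects first-order stochastic dominance. Also, $|\rho_p(v)-\rho_p(v')|\le\|v-v'\|$.

Every normalized law-invariant monetary risk measure satisfies (1) after a change of sign. We will consider two families in detail.

* An **OCE** is $\rho(X)=\max_\lambda\{\lambda+\mathbb E u(X-\lambda)\}$, where $u:\mathbb R\to\mathbb R$ is concave and nondecreasing, $u(0)=0$, and $1$ belongs to the superdifferential $\partial u(0)$ (Ben-Tal and Teboulle, 2007). Some maximizer lies in $[\min X,\max X]$.
* A **distortion** is the mean of $X$ under the law $\widetilde{\mathbb P}(X>t)=w(\mathbb P(X>t))$, where $w$ is nondecreasing, $w(0)=0$ and $w(1)=1$ (Yaari, 1987).

The *mirror image* of $\rho$ is $X\mapsto H-\rho(H-X)$. For example, risk-seeking ERM is the mirror image of risk-averse ERM.

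### 3.2 Discounted Markov Decision Processes with Recursive Risk

An MDP has $S\ge2$ states, $A\ge2$ actions, known rewards $R(s,a)\in[0,1]$, unknown transition laws $P_{s,a}$, and a discount factor $\gamma\in(0,1)$. Policies are stationary and deterministic. Values are defined by
$$
Q^\pi(s,a)=R(s,a)+\gamma\rho_{P_{s,a}}(V^\pi),\qquad V^\pi(s)=Q^\pi(s,\pi(s)),
$$
$$
Q^*(s,a)=R(s,a)+\gamma\rho_{P_{s,a}}(V^*),\qquad V^*(s)=\max_aQ^*(s,a).
$$
By (1), the Bellman operators are monotone $\gamma$-contractions. The solutions are therefore unique and lie in $[0,H]$, and a greedy policy $\pi^*$ satisfies $V^{\pi^*}=V^*\ge V^\pi$ for all $\pi$. If such an operator $\mathcal T$ has fixed point $V$, then for $x\ge0$,
$$
v\le\mathcal Tv+x\ \Longrightarrow\ v\le V+xH,\qquad v\ge\mathcal Tv-x\ \Longrightarrow\ v\ge V-xH. \tag{2}
$$

**Learning Performance.** A call to the generative model at $(s,a)$ returns an independent sample from $P_{s,a}$.

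**Definition 1.** An algorithm is *$(\varepsilon,\delta)$-policy-correct* if, on every MDP with the given $S,A,\gamma$, its output $\pi$ satisfies $\|V^*-V^\pi\|\le\varepsilon$ with probability at least $1-\delta$. It is *$(\varepsilon,\delta)$-value-correct* if its output $Q$ satisfies $\|Q^*-Q\|\le\varepsilon$ in the same sense.

## 4 Model-Based Q-Value Iteration

We analyze the plug-in method of Mortensen and Talebi (2025), with a general $\rho$ in place of ERM.

**Algorithm 1.**

1. Draw $N$ samples from each pair $(s,a)$, and let $\widehat P_{s,a}$ be their empirical law.
2. Set $Q_0=0$. For $j=0,\dots,k-1$, set $Q_{j+1}(s,a)=R(s,a)+\gamma\rho_{\widehat P_{s,a}}(\max_{a'}Q_j(\cdot,a'))$.
3. Return $Q_k$ and a policy $\pi_k$ that is greedy for $Q_k$.

## 5 Sample Complexity Analysis

For $r\in[0,1]^m$ and a stochastic $m\times m$ matrix $P$, let $V_{r,P}$ solve $V(i)=r_i+\gamma\rho_{P_i}(V)$.

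**Definition 2.** The *modulus* of $\rho$ is
$$
\omega_m(\eta)=\sup\Big\{\|V_{r,P}-V_{r,P'}\|:\ r\in[0,1]^m,\ \max_i h(P_i,P_i')\le\eta\Big\}.
$$
It is nondecreasing in $m$ and $\eta$. We set $\omega_\infty=\sup_m\omega_m$.

**Lemma 1.**

1. If $0<\eta'\le\eta$, then $\omega_m(\eta)\le3(\eta/\eta')\,\omega_m(\eta')$.
2. $\omega_\infty(\eta)\le\omega_m(\eta)+H^2/m$.
3. A preference and its mirror image have the same modulus.

The proof is in Section 10.

**Theorem 1 (Upper bound).** Let $\rho$ be any risk preference, $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and $k\ge H\log(16H^2/\varepsilon)$. Put
$$
\eta=7\sqrt{\frac1N\log\frac{204\,SAH^2N}{\varepsilon\delta}}.
$$
With probability at least $1-\delta$, Algorithm 1 satisfies
$$
\|V^*-V^{\pi_k}\|\le2\omega_S(\eta)+\varepsilon/2,\qquad \|Q^*-Q_k\|\le\omega_{S+1}(\eta)+\varepsilon/2.
$$
For OCEs and their mirror images, the factor $N$ inside the logarithm can be deleted.

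**Theorem 2 (Lower bound, policy learning).** Let $\rho$ be any risk preference. If an $(\varepsilon,1/5)$-policy-correct algorithm draws $N$ samples per pair, then
$$
\varepsilon\ge\frac{c\,\omega_S(N^{-1/2})}{\log^2(2S)}.
$$
If it instead makes at most $NSA$ adaptively chosen calls, the same holds with $\omega_{\lfloor S/2\rfloor}$ in place of $\omega_S$.

**Theorem 3 (Lower bound, value learning).** Let $\rho$ be any risk preference and $A>\lceil8\log(2S)\rceil^2$. If an $(\varepsilon,1/5)$-value-correct algorithm draws $N$ samples per pair, then $\varepsilon\ge c\,\omega_S(N^{-1/2})/\log^3(2S)$.

By Lemma 1(2), the differences between the subscripts of $\omega$ are immaterial once $S$ is large compared with $H^2/\varepsilon$.

**Corollary 1 (Minimax error).** Let $\mathcal E_N$ be the infimum of those $\varepsilon$ for which some algorithm drawing $N$ samples per pair is $(\varepsilon,1/5)$-policy-correct. For every $\rho,S,A,\gamma$ and $N$,
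$$
\frac{c\,\omega_S(N^{-1/2})}{\log^2(2S)}\ \le\ \mathcal E_N\ \le\ C\,\omega_S(N^{-1/2})\sqrt{\log(SAHN/\gamma)},
$$
and Algorithm 1 attains the upper bound.

*Proof.* The lower bound is Theorem 2. Redirecting a self-loop of reward $1$ to an absorbing state of reward $0$ shows that $\omega_2(\sqrt2)\ge\gamma H$. Lemma 1(1) then gives $\gamma/\sqrt N\le C\omega_S(N^{-1/2})$. Now apply Theorem 1 with $\varepsilon=\gamma/\sqrt N$, and use Lemma 1(1) again. ∎

### 5.1 Explicit Rates

From here on, all statements about explicit rates assume $H\ge8$.

Fix an OCE utility $u$. A *tilt* is a finitely valued random pair $(Y,W)$ with
$$
\max Y-\min Y\le H,\qquad W\in\partial u(Y),\qquad \mathbb EW=1.
$$
Write $\widetilde{\mathbb E}[\cdot]=\mathbb E[W\,\cdot]$, and let $\tilde\sigma^2$ be the variance of $Y$ under this tilted law. Define
$$
\sigma^2=\operatorname{Var}(u(Y)),\quad D=\mathbb E[u(Y)-WY],\quad \Lambda=1+D+\frac{\tilde\sigma^2}H,\qquad \Gamma_u=\sup_{\text{tilts}}\frac\sigma\Lambda. \tag{3}
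$$
Here $\sigma$ is the statistical noise of one step, and $\Lambda$ measures how much of the horizon that step uses up. Tilts with at most six atoms suffice (Section 8.2), so (3) is a finite-dimensional problem that involves no MDP.

**Theorem 4 (All OCEs).** For every $u$ and $\eta$, we have $\omega_\infty(\eta)\le35H\Gamma_u\eta$. Moreover, there is $\eta_0=\eta_0(u,\gamma)>0$ such that $\omega_m(\eta)\ge cH\Gamma_u\eta$ for all $\eta\le\eta_0$ and $m\ge6H$.

Thus Algorithm 1 solves both learning problems, for every $\varepsilon\in(0,H]$, with
$$
O\!\left(\frac{SAH^2\Gamma_u^2}{\varepsilon^2}\log\frac{SAH^2}{\varepsilon\delta}\right)
$$
samples. Conversely, let $S\ge13H$, $\delta\le1/5$ and $\varepsilon\le\varepsilon_0(u,\gamma)/\log^2(2S)$. Then every policy learner, adaptive or not, needs at least $cSAH^2\Gamma_u^2/(\varepsilon^2\log^4(2S))$ samples.

For a distortion $w$, define
$$
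\Xi_w(\eta)=\min\left\{1,\ \sup\frac{H\,(w(p')-w(p))}{1+\sqrt{Hw(p)(1-w(p))}}\right\},
$$
where the supremum is over $p\le p'$ with $h(\mathrm{Ber}(p),\mathrm{Ber}(p'))\le\eta$.

**Theorem 5 (All distortions).** For every $w$, every $\eta>0$ and every $m\ge2H$,
$$
cH\,\Xi_w(\eta)\le\omega_m(\eta)\le6H\log(H)\,\Xi_w(\eta).
$$

### 5.2 Comparison with Existing Bounds

**OCEs.** The first three previous bounds in Table 1 are from Mortensen and Talebi (2026). Theorem 4 gives the correct dependence on $H$ and $u$ for every finite utility. For mean-variance, it lowers $H^8$ to the optimal $H^4$.

**ERM and CVaR.** For ERM, our bound improves that of Bahrami et al. (2026) by a factor $H$ for value learning and $H\min\{S,H^2\}$ for policy learning. It improves the policy lower bound of Mortensen and Talebi (2025) by a factor $H$, up to logarithms.

For CVaR, it improves the upper bound of Deng et al. (2025) by a factor $1/\tau$ and meets their lower bound. Mortensen and Talebi (2026) report $\tau^{-2}$ as the correct dependence. As $\tau\to0$ with the other parameters fixed, that is incompatible with our upper bound, which rests on the inequality $\sigma^2\le H^2/\tau$ in Section 8.4.

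**Non-convex preferences.** These are outside the scope of the earlier bounds. Table 1 shows that for such preferences the exponent of $1/\varepsilon$ can be any number that is at least $2$.

## 6 Proofs: Sample Complexity Upper Bounds

Although an empirical row is far from the true row, along any one ordering of the states it is dominated by a nearby row.

**Lemma 2.** Let $\hat p$ be the empirical law of $N$ samples from a law $p$ on a finite set, and let $v$ be a fixed real function on that set. With probability at least $1-\delta$, there is a law $p^+$ such that
$$
h(p,p^+)\le7\sqrt{\log(6N/\delta)/N}
$$
and $v$ under $p^+$ stochastically dominates $v$ under $\hat p$.

*Proof.* Choose a map $\varphi$ on $[0,1]$ that sends Lebesgue measure to $p$ and makes $v\circ\varphi$ nonincreasing. Write the samples as $\varphi(U_i)$ with $U_i$ uniform. It suffices to find an atomless law $\mu^+$, within the stated distance of Lebesgue measure, with $\mu^+([0,U_{(i)}])\ge i/N$ for each order statistic $U_{(i)}$. Its image under $\varphi$ is then the required $p^+$.

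Let $n=N+1$ and write $U_{(i)}=\Sigma_i/\Sigma_n$, where $\Sigma_i$ is the $i$th partial sum of independent standard exponentials. The greatest convex minorant $\underline\Sigma$ of $(\Sigma_i)_{0\le i\le n}$ splits the increments into consecutive blocks, with lengths $n_j$ and sums $G_j$. We bound
$$
Z=\sum_j(\sqrt{G_j}-\sqrt{n_j})^2.
$$

For $G\sim\mathrm{Gamma}(a,1)$, the Chernoff exponent at $x$ is $x-a-a\log(x/a)\ge(\sqrt x-\sqrt a)^2$. Hence $\mathbb P((\sqrt G-\sqrt a)^2\ge t)\le2e^{-t}$, and $\mathbb E\exp(\frac12(\sqrt G-\sqrt a)^2)\le3$.

A fixed composition $(n_1,\dots,n_l)$ of $n$ is the block structure exactly when the block averages increase and the path stays above its chord in each block. Given the block sums, the second condition has probability $\prod_j1/n_j$. This is because the increments in a block are exchangeable, and almost surely exactly one of their cyclic shifts stays above the chord. Summing over compositions and using symmetry to remove the first condition gives
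$$
\mathbb Ee^{Z/2}\le\sum_{l\ge1}\frac1{l!}\sum_{n_1+\dots+n_l=n}\ \prod_j\frac3{n_j}\le\exp\Big(3\sum_{i\le n}\frac1i\Big)\le(en)^3.
$$
So $Z\le6\log(en/\delta)$ with probability at least $1-\delta$.

Let $\mu$ be the image of Lebesgue measure under $t\mapsto\underline\Sigma(nt)/\Sigma_n$. It satisfies $\mu([0,U_{(i)}])\ge i/n$, and it spreads mass $n_j/n$ uniformly over an interval of length $G_j/\Sigma_n$. Normalizing the vectors $(\sqrt{G_j})$ and $(\sqrt{n_j})$ gives $h(\mu,\mathrm{Leb})\le2\sqrt{Z/n}$.

Finally, let $\mu^+$ be $\mu$ conditioned on its lowest $N/n$ fraction. Then $\mu^+([0,U_{(i)}])\ge i/N$ and $h^2(\mu,\mu^+)\le2/n$. The triangle inequality completes the proof. ∎

### 6.1 Proof of Theorem 1

Let $\widehat Q,\widehat V$ be the optimal values of the empirical MDP. Put $\zeta=\varepsilon/(16H)$ and $\mathcal G=\zeta\mathbb Z\cap[0,H]$. Then $|\mathcal G|\le17H^2/\varepsilon$ and $\|Q_k-\widehat Q\|\le\gamma^kH\le\zeta$.

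**Decoupling.** For a pair $z$ and $x\in[0,H]$, replace coordinate $z$ of the empirical Bellman operator by the constant $x$. Let $\widehat Q^{z,x}$ be the fixed point of the modified operator, and put $v^{z,x}=\max_a\widehat Q^{z,x}(\cdot,a)$.

The vector $v^{z,x}$ is independent of the samples at $z$. By contraction it is $1$-Lipschitz in $x$, and it equals $\widehat V$ when $x=\widehat Q(z)$. Hence $\|v^{z,x}-\widehat V\|\le\zeta$ for some $x\in\mathcal G$.

Apply Lemma 2 to $\pm v^{z,x}$ for all $z$ and all $x\in\mathcal G$. With probability at least $1-\delta$, each $z$ has laws $P_z^\pm$ within distance $\eta$ of $P_z$ such that
$$
\rho_{P_z^-}(\widehat V)-3\zeta\le\rho_{\widehat P_z}(\widehat V)\le\rho_{P_z^+}(\widehat V)+3\zeta. \tag{4}
$$

**Comparison.** Use subscripts $\pm$ for operators and values under $P^\pm$. Since $\pi_k$ is $2\zeta$-greedy for $\widehat Q$, (4) gives
$$
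\mathcal T_-^{\pi^*}\widehat V-3\zeta\le\widehat V\le\mathcal T_+^{\pi_k}\widehat V+5\zeta.
$$
By (2) and Definition 2,
$$
V^*-\omega_S(\eta)-3\zeta H\le V_-^{\pi^*}-3\zeta H\le\widehat V\le V_+^{\pi_k}+5\zeta H\le V^{\pi_k}+\omega_S(\eta)+5\zeta H.
$$
This proves the policy bound. Substituting the two inner inequalities into (4) gives
$$
Q_-^{\pi^*}-3\zeta H\le\widehat Q\le Q_+^{\pi_k}+5\zeta H.
$$
Each $Q^\pi(z)$ is the value of one extra state added to the reward process of $\pi$. So $Q^\pi_\pm$ is within $\omega_{S+1}(\eta)$ of $Q^\pi$. Since $Q^{\pi_k}\le Q^*$, the value bound follows.

**OCEs.** We use the inequality of Csiszár (1984): for a convex set $\mathcal C$ of laws on a finite set,
$$
\mathbb P(\hat p\in\mathcal C)\le\exp\Big(-N\inf_{q\in\mathcal C}\mathrm{KL}(q\|p)\Big).
$$
Fix $v=v^{z,x}$, let $B$ be the Hellinger ball of radius $\eta$ around $P_z$, and put $f_\lambda=\lambda+u(v-\lambda)$. The sets
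$$
\{q:\rho_q(v)<\min_{p\in B}\rho_p(v)\},\qquad \{q:qf_\lambda>\max_{p\in B}\rho_p(v)\}\quad(\lambda\in\mathcal G)
$$
are convex and disjoint from $B$. Each therefore contains $\widehat P_z$ with probability at most $e^{-N\eta^2}$.

Rounding the maximizer down shows that $\rho_q(v)\le\max_{\lambda\in\mathcal G}qf_\lambda+\zeta$. A union bound over at most $2SA|\mathcal G|^2$ events now gives (4) without $N$ in the logarithm. For a mirror image, apply the same argument to $H-v$. ∎

## 7 Proofs: Sample Complexity Lower Bounds

Both proofs start from rewards $r$ and matrices $P^0,P^1$ on $[m]$, together with a state $i_0$, such that
$$
\max_ih(P_i^0,P_i^1)\le\eta,\qquad \Delta:=V_{r,P^1}(i_0)-V_{r,P^0}(i_0)>0.
$$
Unless $\omega_m(\eta)=0$, the supremum of such $\Delta$ is $\omega_m(\eta)$.

### 7.1 Proof of Theorem 2

Put $\eta=1/(800\sqrt N)$ and $L=\log(2S)$. For uniform sampling, take $m=S$ and $n_l=1$ for all $l\in[m]$. For adaptive sampling, take $m=\lfloor S/2\rfloor$ and let $n_l$ be the largest power of two that is at most $S/(2l)$. In that case $ln_l>S/4$.

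The idea is to find a pattern of perturbed rows for which missing any fixed fraction of them is costly, and then to hide those rows among the actions.

**Step 1: choosing the pattern.** For $b\in[0,1]^m$, define a reward process on $[m]\times\{0,1\}$. The state $(i,e)$ has reward $r_i$ and moves to $(j,e')$, where $j\sim P_i^e$ and $e'\sim\mathrm{Ber}(b_j)$. Let $V_b$ be its value, and put
$$
F(b)=(1-b_{i_0})V_b(i_0,0)+b_{i_0}V_b(i_0,1).
$$
Then $F(\mathbf 1)-F(\mathbf 0)=\Delta$.

Let $\mathcal B$ consist of $\mathbf 0$ and, for each $l$, the vectors with exactly $l$ nonzero entries, all multiples of $1/n_l$. On $\mathcal B$, define
$$
\Psi(b)=1+\sum_{i:b_i>0}\log(2Sb_i).
$$
Every term of the sum lies in $[1,L]$. Choose $b\in\mathcal B$ to maximize $F-\frac\Delta{2L}\log\Psi$. Since $\log\Psi(\mathbf 1)<2L$, we have $b\ne\mathbf 0$. Let $I$ be its support, $l=|I|$ and $n=n_l$.

Suppose $\mathbf 0\le b'\le b$ and all entries of $b'$ are multiples of $1/n$. Then $b'\in\mathcal B$, because $n_l$ divides $n_{l'}$ for $l'\le l$. Put
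$$
M(b')=\frac1l\sum_{i\in I}(1-b_i'/b_i).
$$
Coordinate $i$ contributes at least $1-b_i'/b_i$ to $\Psi(b)-\Psi(b')$, and $\Psi(b)\le2lL$. By the choice of $b$,
$$
F(b)-F(b')\ge\frac\Delta{2L}\log\frac{\Psi(b)}{\Psi(b')}\ge\frac\Delta{2L}\cdot\frac{\Psi(b)-\Psi(b')}{\Psi(b)}\ge\frac{\Delta\,M(b')}{4L^2}. \tag{5}
$$

**Step 2: a random MDP.** Make $n$ copies of each $i\in I$ and one copy of every other state. Add absorbing states to bring the total to $S$.

Among the copies of each $i\in I$, fix $nb_i$ disjoint groups of $\lfloor1/b_i\rfloor$ states. In each group, independently, declare one uniformly chosen state-action pair *special*. Every action at a copy of $i$ has reward $r_i$. It draws $j$ from $P_i^1$ if it is special and from $P_i^0$ otherwise, and then moves to a uniform copy of $j$.

Suppose a policy $\pi$ plays a special action at a fraction $b_i'$ of the copies of $i$. By law invariance, its value at a copy of $i$ is $V_{b'}(i,e)$, where $e$ indicates whether its action there is special. Its average value over the copies of $i_0$ is therefore $F(b')$. Some policy has $b'=b$, so (5) gives
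$$
\|V^*-V^\pi\|\ge\frac{\Delta\,M(b')}{4L^2}. \tag{6}
$$

**Step 3: the learner misses many special pairs.** Fix a group $g$ of copies of $i$. It contains $K\ge A/(2b_i)$ pairs. Let $T_g$ be the number of calls to it, and condition on the special pairs of all other groups. Write $\mathbb P_j$ for the law when pair $j$ of $g$ is special, and $\mathbb P_0$ for the law when none is.

Put $t'=(20\eta)^{-2}$ and $t=Kt'/20$. Let $E_j$ be the event that one of the following happens:

* among its first $t$ calls to $g$, the algorithm calls $j$ more than $t'$ times;
* the algorithm stops with $T_g\le t$ and returns a policy that plays $j$.

This event is determined by the first $\lfloor t'\rfloor$ samples of $j$, the samples of the other pairs, and the algorithm's own randomness. Hence $\mathbb P_j(E_j)\le\mathbb P_0(E_j)+\sqrt{t'}\,\eta$. In any run, at most $t/t'+K/A$ of the events $E_j$ occur. Averaging over $j$ and using Markov's inequality, the output plays the special pair of $g$ with probability at most
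$$
\frac1{20}+\frac12+\frac1{20}+\frac{\mathbb ET_g}t\le0.6+\frac{16000\,\eta^2b_i\,\mathbb ET_g}A.
$$

Group $g$ has weight $1/(lnb_i)$ in $1-M(b')$, and these weights sum to one. In both sampling models, $\sum_gT_g\le4NlnA$. Therefore
$$
\mathbb E[1-M(b')]\le0.6+64000\,\eta^2N=0.7.
$$
It follows that $M(b')\ge0.1$ with probability at least $2/9>1/5$, and the same holds for some fixed MDP. By (6), $\varepsilon\ge\Delta/(40L^2)$. Taking the supremum over $\Delta$ and using Lemma 1(1) completes the proof. ∎

### 7.2 Proof of Theorem 3

Take $m=S$, $d=\lceil8\log(2S)\rceil\ge12$, $\delta_0=Se^{-d}$ and $\eta=1/(19d^{3/2}\sqrt N)$. By Hoeffding's inequality, the median of $6d$ independent runs estimates $V^*(i_0)$ within $\varepsilon$ with probability at least $1-\delta_0$. It uses $N'=6dN$ samples per pair.

At state $i$, all actions have reward $r_i$. A subset of the first $d^2$ actions is *marked* and uses $P_i^1$. The other actions, of which there is at least one, use $P_i^0$. The optimal value at $i_0$ is then a function $f(B)$ of the set $B$ of states that have a marked action, and $f([S])-f(\emptyset)\ge\Delta$.

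**Two priors that agree locally.** Let $Z=\mathrm{Bin}(2d,\frac12)-d$, and mark a uniform subset of size $Z^2$. Let $\nu$ and $\nu'$ be the laws of the marks given that $Z$ is even and odd, respectively.

Given $Z$, the probability that $j<d$ specified actions are all marked is a polynomial in $Z$ of degree $2j<2d$. Also, $\mathbb E[(-1)^Zq(Z)]=0$ for every polynomial $q$ of degree less than $2d$. So $\nu$ and $\nu'$ agree on every set of fewer than $d$ actions.

Under $\nu'$, some action is always marked. Under $\nu$, no action is marked with probability $\theta=2\binom{2d}d4^{-d}\ge d^{-1/2}$.

Given $p\in(0,1)$, put $t=\min\{p,1-p\}$ and $x=p-t(1-\theta)\in[0,1-t]$. Independently at each state, use $\nu$ with probability $t$, mark all $d^2$ actions with probability $x$, and otherwise mark none. Then $B$ is distributed as $B_p$, the random set that contains each state independently with probability $p$. Replacing $\nu$ by $\nu'$ gives $B_{p'}$ with $p'=p+\theta t$.

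**The data do not distinguish them.** The laws of $N'$ samples from $P_i^0$ and $P_i^1$ are at total variation distance at most $\sqrt{N'}\eta\le a:=1/(e^2d)$. They are therefore mixtures with a common component of weight $1-a$. Call an action *revealed* if its samples come from the other component.

Given a revealed set of fewer than $d$ actions, the data at a state have the same law under both priors. At least $d$ of the $d^2$ actions are revealed with probability at most $\binom{d^2}da^d\le e^{-d}$. So the laws of the full data are at total variation distance at most $\delta_0$. The accuracy of the estimator now implies, for every real $y$,
$$
\mathbb P(f(B_{p'})>y+2\varepsilon)\le\mathbb P(f(B_p)>y)+3\delta_0. \tag{7}
$$

**Chaining.** Start at $p=1/(4S)$ and iterate $p\mapsto p'$. After $J\le3\sqrt d\log(2S)+2\le d^{3/2}$ steps, we reach $p\ge1-1/(4S)$. At the start, $B_p=\emptyset$ with probability at least $3/4$. At the end, $B_p=[S]$ with probability at least $3/4$.

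Since $3J\delta_0<1/2$, iterating (7) gives $\Delta\le2J\varepsilon$. Lemma 1(1) completes the proof. ∎

## 8 Proofs: Explicit Rates

The lower bounds in Theorems 4 and 5 use the following construction. It repeats one lottery while the value performs a random walk in $[0,H]$.

**Lemma 3.** Suppose $\rho(X+x)=\rho(X)+x$ for all real $x$. Let $X:[n]\to[0,H/4]$, let $p,p',\tilde p$ be laws on $[n]$, and let $D\ge0$. Assume that $\rho_p(f(X))\le\mathbb E_{\tilde p}f(X)+D$ for every nondecreasing $f$. Put
$$
\xi=\rho_{p'}(X)-\mathbb E_{\tilde p}X-D,\qquad \Lambda_X=1+D+\operatorname{Var}_{\tilde p}(X)/H.
$$
If $\xi\ge0$ and $m\ge nH$, then
$$
\omega_m(h(p,p'))\ge\frac H{200}\cdot\frac\xi{\xi+\Lambda_X}.
$$

*Proof.* The states are the pairs $(a,j)$ with $a\in\mathbb Z\cap[0,3H/4]$ and $j\in[n]$. There are at most $nH$ of them. Give $(a,j)$ the label $v=a+X(j)\in[0,H]$.

If $|v-H/2|>H/8$, make the state absorbing with reward $v/H$. Otherwise set
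$$
a'=\lfloor v/\gamma-\rho_{p'}(X)\rfloor\in[0,3H/4],\qquad r=v-\gamma(a'+\rho_{p'}(X))\in[0,1].
$$
The state then has reward $r$ and moves to $(a',j')$, with $j'\sim p$ in one process and $j'\sim p'$ in the other. Under $p'$, the labels solve the Bellman equation, so they are the values.

Put
$$
\kappa=\frac\xi{2(\xi+\Lambda_X)},\qquad \psi(x)=\frac\kappa H\Big(\frac{H^2}{64}-\Big(x-\frac H2\Big)^2\Big)_+.
$$
The function $f(x)=x-\psi(x)$ is increasing. We show that $f(v)$ bounds the value under $p$ from above.

At a non-absorbing state, let $v'=a'+X$ be the next label. Then $\mathbb E_{\tilde p}v'=(v-r)/\gamma-D-\xi$, so $|\mathbb E_{\tilde p}v'-v|\le8/7+D+\xi$. Hence
$$
\psi(v)-\gamma\mathbb E_{\tilde p}\psi(v')\le\frac\kappa{64}+\gamma\kappa\Big(\frac{\operatorname{Var}_{\tilde p}(X)}H+|\mathbb E_{\tilde p}v'-v|\Big)\le2\gamma\kappa(\Lambda_X+\xi)=\gamma\xi.
$$
It follows that
$$
r+\gamma\rho_p(f(v'))\le v-\gamma\xi-\gamma\mathbb E_{\tilde p}\psi(v')\le f(v).
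$$
At absorbing states, $f(v)=v$ solves the Bellman equation. By (2), the two values differ by at least $\psi(v)$ at every state. Some label is within $1/2\le H/16$ of $H/2$, and there $\psi\ge3\kappa H/256$. ∎

### 8.1 Proof of Theorem 4: Upper Bound

We first record some facts about tilts. The supergradient inequality gives the usual dual bound
$$
\rho(X)\le\widetilde{\mathbb E}X+D \tag{8}
$$
for every $X$ on the same probability space, with equality if $X-Y$ is constant. Also, $u(Y)-WY\ge0$ and $D\le\max Y-\widetilde{\mathbb E}Y\le H$.

If $0\notin[\min Y,\max Y]$, then $W=1$ and $u(Y)=Y$. Otherwise $|Y|\le H$. In particular, $\Gamma_u<\infty$.

Conversely, let $X$ take values in $[0,H]$ and let $\lambda$ attain its OCE. The first-order condition gives a $W$ for which $(X-\lambda,W)$ is a tilt.

**Nearby matrices.** The map $p\mapsto\rho_p(v)$ is Lipschitz, uniformly over $v\in[0,H]^m$. Suppose first that $P$ and $P'$ have the same support and are so close that $|\rho_{P_i}(v)-\rho_{P_i'}(v)|\le1$ for all such $v$. Write $V=V_{r,P}$, $V'=V_{r,P'}$ and $\chi^2=\max_i\chi^2(P_i\|P_i')$.

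For each $i$, take a tilt $(Y_i,W_i)$ associated with $V$ under $P_i'$. Let $\widetilde P$ be the matrix of tilted rows, and regard $D,\tilde\sigma^2,\Lambda$ as vectors. By Cauchy–Schwarz,
$$
\xi_i:=\rho_{P_i'}(V)-\rho_{P_i}(V)\le(P_i'-P_i)u(Y_i)\le\chi\sigma_i\le\chi\Gamma_u\Lambda_i.
$$
By (8),
$$
V'-V\le\gamma\widetilde P(V'-V)+\gamma\xi,\qquad V=r+\gamma(\widetilde PV+D-\xi).
$$
Let $\mathcal M=(I-\gamma\widetilde P)^{-1}$. The second relation and $|\xi_i|\le1$ give $\gamma\mathcal MD\le2H$. With squares taken entrywise, they also give
$$
\gamma\tilde\sigma^2\le(\gamma\widetilde P-I)V^2+V^2-(\gamma\widetilde PV)^2\le(\gamma\widetilde P-I)V^2+2H(2+\gamma D).
$$
So $\gamma\mathcal M\tilde\sigma^2\le8H^2$ and $\gamma\mathcal M\Lambda\le11H$. The first relation now yields
$$
V'-V\le11H\Gamma_u\chi. \tag{9}
$$

**General matrices.** Let the rows of $P$ and $P'$ be within distance $\eta$, and put $P^t=(1-t)P+tP'$. Entrywise, $(\sqrt P+\sqrt{P'})^2\le P^t/(t(1-t))$. Hence
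$$
\chi^2(P_i^s\|P_i^t)\le\frac{(s-t)^2\eta^2}{t(1-t)}.
$$
Sum (9) along increasingly fine partitions of compact subintervals of $(0,1)$, and use continuity at the endpoints. This gives
$$
V'-V\le11H\Gamma_u\eta\int_0^1\frac{dt}{\sqrt{t(1-t)}}\le35H\Gamma_u\eta.
$$
Exchanging $P$ and $P'$ completes the proof. ∎

### 8.2 Proof of Theorem 4: Lower Bound

Let $m=\lceil6H\rceil$ and $g=\sup_{\eta>0}\omega_m(\eta)/(H\eta)$, which is finite by the upper bound. By Lemma 1(1), $\omega_m(\eta)\ge Hg\eta/6$ for all small $\eta$. It therefore suffices to prove $\sigma\le Cg\Lambda$ for every tilt.

**Step 1: a two-state process.** Take an atom of a tilt, with probability $p$ and tilted probability $q$, and suppose that $\kappa:=qH-D\ge0$. Put $t=1/\max\{1,qH\}$. Mix the tilt, with weight $t$, with the constant pair $(Y,W)=(0,1)$. Inequality (8) holds for this mixture too. It shows that a lottery paying $0$ with probability $tp$, and $v$ otherwise, has OCE at most $v-t(qv-D)$.

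A state with reward $1$ and a self-loop has value $H$. Perturb it so that it moves with probability $tp$ to an absorbing state with reward $0$. The squared Hellinger distance is at most $2tp$. The new value satisfies $v\le1+\gamma(v-t(qv-D))$, so
$$
H-v\ge\frac{\gamma t\kappa}{1/H+\gamma tq}\ge\frac{Ht\kappa}4.
$$
Consequently,
$$
32g^2\ge\frac{\kappa^2}{p\max\{1,qH\}}. \tag{10}
$$
For the constant pair $(0,1)$ itself, this reads $32g^2\ge H$.

Now take a tilt with two atoms, at $Y=a<b$, and put $G=u(b)-u(a)$. Apply (10) to the lower atom. Since $b-q(b-a)+D=\mathbb Eu(Y)\le b-pG$, we have $\kappa\ge pG$.

If $qH\le\max\{1,2D\}$, then (10) gives $\sigma^2\le pG^2\le32g^2(1+2D)$. Otherwise $\kappa\ge qH/2$, and (10) gives $32g^2\ge G/2$. So every tilt with at most two atoms satisfies
$$
\sigma^2\le32g^2(1+2D)\qquad\text{or}\qquad \max u(Y)-\min u(Y)\le64g^2. \tag{11}
$$

**Step 2: decomposing a tilt.** The quantities in (3) depend only on the expectations of $1$, $W$, $WY$, $WY^2$, $u(Y)$ and $u(Y)^2$. By Carathéodory's theorem, we may assume that the tilt has at most six atoms.

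The extreme laws on these atoms subject to $\mathbb EW=1$ have at most two atoms. So the tilt is a finite mixture of tilts to which (11) applies. Let $J$ index the components. It has the same law under $\mathbb E$ and $\widetilde{\mathbb E}$, and
$$
\mathbb E[u(Y)\mid J]=\widetilde{\mathbb E}[Y\mid J]+D_J,\qquad 0\le D_J\le H.
$$
The variance of this conditional mean is thus at most $2\tilde\sigma^2+2HD\le2H\Lambda\le64g^2\Lambda$.

Let $Z=u(Y)-\mathbb E[u(Y)\mid J]$ on the components that satisfy the second alternative in (11), and $Z=0$ on the others. Put $\sigma_0^2=\mathbb EZ^2$. The variances within the other components contribute at most $32g^2(1+2D)\le64g^2\Lambda$. Therefore
$$
\sigma^2\le128g^2\Lambda+\sigma_0^2. \tag{12}
$$
If $\sigma_0^2\le512g^2\Lambda$, we are done, because $\Lambda\ge1$.

**Step 3: the remaining case.** Put $s=8\Lambda/\sigma_0^2$. Then $s|Z|\le1$, so $1+sZ$ is a probability density. Let $p'$ be the law that it induces on the atoms, and let $p$ and $\tilde p$ be the original and tilted laws. Then
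$$
h(p,p')\le s\sigma_0=8\Lambda/\sigma_0,\qquad \mathbb E_{p'}u(Y)=\widetilde{\mathbb E}Y+D+8\Lambda.
$$
Apply Lemma 3 to $X=(Y-\min Y)/4$. Its hypothesis holds by (8). By concavity, $\rho_{p'}(Y/4)\ge\frac14\mathbb E_{p'}u(Y)$, so $\xi\ge2\Lambda-D\ge\Lambda\ge\Lambda_X$.

The lemma gives $Hg\cdot8\Lambda/\sigma_0\ge H/400$, that is, $\sigma_0\le3200g\Lambda$. Together with (12), this proves $\sigma\le Cg\Lambda$. ∎

### 8.3 Proof of Theorem 5

**Lower bound.** Fix $p\le p'$ as in the definition of $\Xi_w$, and put
$$
y=\frac H{4\big(1+\sqrt{Hw(p)(1-w(p))}\big)}.
$$
Let $X\in\{0,y\}$ equal $y$ with probabilities $p$, $p'$ and $w(p)$ under the three laws of Lemma 3. The hypothesis holds with $D=0$. We have $\Lambda_X\le2$ and $\xi=y(w(p')-w(p))$, so the lemma gives the claim.

**Upper bound.** Put $\Xi=\Xi_w(\eta)$ and $b=2\Xi H\log H$. If $b>H/2$, the claim follows from $\omega_m\le H$. Otherwise $\Xi<1$, and
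$$
\phi(x)=x+b(3-x^2/H^2)
$$
satisfies $0\le\phi'\le1$ on $[0,H]$.

Let $V=V_{r,P}$, and let the rows of $P'$ be within distance $\eta$ of those of $P$. Fix a state $i$. Let $F(t)=w(P_i(V>t))$ be the tail of the distorted law, and let $\mu=\rho_{P_i}(V)$ and $s^2$ be its mean and variance. By Chebyshev's inequality, $\sqrt{F(t)(1-F(t))}\le\min\{1,s/|t-\mu|\}$. Hence
$$
\begin{aligned}
\rho_{P_i'}(\phi(V))-\rho_{P_i}(\phi(V))&=\int_0^H\phi'(t)\big[w(P_i'(V>t))-F(t)\big]\,dt\\
&\le\frac\Xi H\int_0^H\Big(1+\sqrt{HF(1-F)}\Big)\,dt\\
&\le\Xi\Big(1+\frac{2+2s\log H}{\sqrt H}\Big)\le\frac bH\Big(1+\frac{s^2}H\Big).
\end{aligned}
$$
Since $\phi$ is nondecreasing, $\rho_{P_i}(\phi(V))=\phi(\mu)-bs^2/H^2$. So $\rho_{P_i'}(\phi(V))\le\phi(\mu)+b/H$.

Finally, $V(i)=r_i+\gamma\mu$ implies $V(i)^2-\gamma\mu^2\le2H$, and therefore
$$
r_i+\gamma\big(\phi(\mu)+b/H\big)\le\phi(V(i)).
$$
By (2), $V_{r,P'}\le\phi(V)\le V+3b$. Exchanging $P$ and $P'$ completes the proof. ∎

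### 8.4 The Entries of Table 1

Below, $(Y',W')$ is an independent copy of $(Y,W)$. We use the bound $\tilde\sigma/\Lambda\le\sqrt H/2$.

**Power losses.** Suppose that $-u(-x)/x^\alpha$ has a positive finite limit as $x\to\infty$, where $\alpha>1$, and that $u(x)<x$ for some $x>0$. Mean-variance is the case $\alpha=2$. Constants in this paragraph depend on $u$.

Put $d=u(Y)-WY$. When $Y>Y'$, we have $W\le W'$ and
$$
0\le u(Y_+)-u(Y'_+)\le W(Y-Y')+d\,\mathbf 1_{Y>0}.
$$
Since $d\le H$ on $\{Y>0\}$, this gives $\operatorname{Var}(u(Y_+))\le2\tilde\sigma^2+2HD$. On $\{Y<0\}$, concavity and the growth condition give $|u(Y)|=O(1+d)$. So $\operatorname{Var}(u(\min\{Y,0\}))=O(H^\alpha\Lambda)$, and $\Gamma_u^2=O(H^\alpha)$.

For the converse, let $H$ be large. Form a two-atom tilt from $-H/2$ and a fixed point where the slope is below $1$. The lower atom has probability of order $H^{1-\alpha}$. Mixing this tilt, with weight $1/H$, with the pair $(0,1)$ gives $\Lambda\le3$ and $\sigma^2\asymp H^\alpha$. Thus $\Gamma_u^2\asymp H^\alpha$.

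**Probability weighting.** Take $w(p)=p^\alpha/(p^\alpha+(1-p)^\alpha)$ with $0<\alpha<1$ (Karmarkar, 1978). Constants here depend on $\alpha$. With $x=\sqrt{\min\{p,1-p\}}$ and $\eta\le1$, we have
$$
w(p)(1-w(p))\asymp x^{2\alpha},\qquad w(p')-w(p)=O\big(\eta(x+\eta)^{2\alpha-1}\big),
$$
and this order is attained when $p\le1/2$. Multiply $x$ and $\eta$ by $H^{1/(2\alpha)}$ to obtain $\bar x$ and $\bar\eta$. The ratio in $\Xi_w$ becomes $\bar\eta(\bar x+\bar\eta)^{2\alpha-1}/(1+\bar x^\alpha)$. Maximizing over $\bar x$ gives
$$
\Xi_w(\eta)\asymp\min\Big\{1,\ \big(H^{1/(2\alpha)}\eta\big)^{\min\{1,2\alpha\}}\Big\}.
$$

**ERM.** Here $u(x)=(1-e^{-\beta x})/\beta$ with $\beta>0$, and $W=e^{-\beta Y}$. Therefore
$$
\sigma^2=\frac2{\beta^2}\,\mathbb E\Big[WW'\sinh^2\frac{\beta(Y-Y')}2\Big]\le\frac{4\sinh^2(\beta H/2)}{\beta^2H^2}\,\tilde\sigma^2.
$$
Equality holds for two atoms at distance $H$. If the lower one has tilted probability $1/H$, then $\tilde\sigma^2=H-1$ and $\Lambda\le3$. Thus $\Gamma_u^2\asymp\sinh^2(\beta H/2)/(\beta^2H)$. Lemma 1(3) covers $\beta<0$.

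**CVaR.** Here $u(x)=\min\{x,0\}/\tau$, so $u(Y)=WY$, $D=0$ and
$$
\sigma^2\le\mathbb E[W^2Y^2]\le H^2/\tau.
$$
The tilt with atoms $(-H,1/\tau)$ and $(0,0)$ has $\Lambda=1$ and $\sigma^2=H^2(1-\tau)/\tau$. Thus $\Gamma_u^2\asymp H^2/\tau$ for $\tau\le1/2$.

## 9 Conclusions

For every recursive risk preference satisfying (1), one deterministic modulus gives the minimax error of policy learning up to logarithmic factors, and the plug-in method attains it. We computed this modulus for all OCEs at small radius and for all distortions at every radius.

Three questions remain open. Our value-learning lower bound assumes uniform sampling and at least of order $\log^2S$ actions, and we do not know whether adaptive sampling can make value learning easier for some preferences. An explicit OCE formula at large error is still missing. We have also not determined the optimal logarithmic factors.

## 10 Supporting Lemmas

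*Proof of Lemma 1.*

(1) Join $\sqrt{P_i}$ to $\sqrt{P_i'}$ by the shorter great-circle arc on the unit sphere. The arc stays in the nonnegative orthant and has length at most $2\eta$. Cut each arc into $\lceil2\eta/\eta'\rceil\le3\eta/\eta'$ equal pieces and apply the triangle inequality.

(2) Take two processes as in Definition 2, on any number of states, with values $V$ and $V'$. Group the states according to which of $m$ equal subintervals of $[0,H]$ contains $V(i)$. In each nonempty group, choose a representative with the largest $V'$, and redirect all transitions to the representatives. This does not increase Hellinger distances.

Let $\bar V$ and $\bar V'$ be the values of the reduced processes. By (1) and (2), $\bar V'\ge V'$ and $\bar V\le V+\gamma H^2/m$ on the representatives. If $j$ represents $i$, then
$$
V'(i)-V(i)\le V'(j)-V(j)+\frac Hm\le\omega_m(\eta)+\frac{\gamma H^2+H}m=\omega_m(\eta)+\frac{H^2}m.
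$$
The bound on $V(i)-V'(i)$ follows by symmetry.

(3) If $V$ is the value for $\rho$ with rewards $r$, then $H-V$ is the value for the mirror image with rewards $1-r$. ∎
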